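# Matching Bounds on the Asymptotic Power of the Supremum-Norm Test for Equal Covariance Functions of Smooth Gaussian Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the order of the asymptotic power of the supremum-norm test for the equality of several covariance functions. The null curves are assumed to be Gaussian and four times continuously differentiable, with a non-degenerate random quadratic trend. The excess of the power over the level is shown to be equivalent to an explicit non-random functional, simultaneously for all continuous local alternatives, with constants depending only on the null model and the level. For smooth alternatives tending to zero, the functional reduces to a weighted Sobolev norm. Against small differences, the test needs an arbitrarily small fraction of the observations needed by the $L^2$-norm test, unless the difference is concentrated in finitely many directions. Against a small added component of Hurst index $H$, the power has a phase transition at $H=1/2$. The results follow from a two-sided version of Anderson's inequality for a class of smooth Gaussian fields on compact sets of positive reach.

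Short Title: Power of the supremum-norm test

## 1 Introduction

When the observations are curves, the covariance function governs principal component analysis and calibrates inference about the mean. Deciding whether several groups share a covariance function is therefore a basic task in functional data analysis. Any test must first reduce the estimated differences to a number, and the usual choices are an integral and a supremum.

Guo et al. (2016a) introduced a supremum-norm statistic $T_{\max}$ as a competitor to the $L^2$-norm statistic $T_n$ of Guo et al. (2016b). In their simulations $T_{\max}$ was sometimes much more powerful than $T_n$ and sometimes less powerful. They pointed out that their consistency argument does not order the two powers. Later, Dette and Kokot (2022) developed supremum-norm covariance tests for functional time series, and Bastian (2025) compared several norms for particular classes of change-point alternatives.

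The asymptotic power of either test is determined by the Gaussian measure of a shifted ball. Hilbert balls are well understood; see Götze et al. (2019). Much less is known for the supremum norm. Anderson (1955) shows that the power is at least the level, and Lewandowski et al. (1995) study strictness. Milbrodt and Strasser (1990) and Janssen (1995) decompose the curvature of the power function of Kolmogorov–Smirnov and related tests along Cameron–Martin directions. Siegmund and Worsley (1995) approximate the power of a random field maximum at high thresholds for signals of a known shape. We know of no earlier matching upper and lower bounds that hold for all continuous shifts of a supremum-norm ball.

We obtain such bounds for smooth Gaussian curves, using neither a high-threshold approximation nor smoothness of the alternative. They exhibit an advantage of $T_{\max}$ that is invisible in the inequality between the two norms. An alternative changes the value of the field at its maximizer, and it also moves the maximizer. The second effect can only increase the supremum, and it makes $T_{\max}$ sensitive to derivatives of the difference, although the statistic computes none.

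Section 2 states the main results, and Section 3 evaluates the power for two classes of alternatives. All proofs are in the Appendix.

## 2 Main Results

Consider $k\ge2$ independent samples of curves on $\mathcal T=[a,b]$, of sizes $n_1,\dots,n_k$, where $n=\sum_in_i$ and $n_i/n\to\tau_i\in(0,1)$. Let $\gamma_i$ be the covariance functions, $\hat\gamma_i$ their sample versions and $\hat\gamma$ the pooled estimator. The two statistics for testing $\gamma_1=\dots=\gamma_k$ are

$$T_{\max}=\sup_{s,t}SSB_n(s,t),\qquad T_n=\iint SSB_n(s,t)\,ds\,dt,\qquad SSB_n=\sum_{i=1}^k(n_i-1)(\hat\gamma_i-\hat\gamma)^2 .$$

Put $m=k-1$ and consider the local alternative $\gamma_i=\gamma+(n_i-1)^{-1/2}d_i$. Let $\zeta(s,t)\in\mathbb R^m$ be the coordinates of $(d_1,\dots,d_k)^T$ in an orthonormal basis of the complement of $(\sqrt{\tau_1},\dots,\sqrt{\tau_k})^T$. The limit of $SSB_n$ in Guo et al. (2016a, Theorem 3) is $|w+\zeta|^2$, where $w$ has $m$ independent centered Gaussian components with covariance

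$$\varpi[(s_1,t_1),(s_2,t_2)]=\gamma(s_1,s_2)\gamma(t_1,t_2)+\gamma(s_1,t_2)\gamma(s_2,t_1).$$

Accordingly, for any continuous symmetric $\zeta$ we define the asymptotic powers of the two tests as

$$\beta_\infty(\zeta)=P(\|w+\zeta\|_\infty>c_\infty),\qquad \beta_2(\zeta)=P(\|w+\zeta\|_2>c_2),\tag{2.1}$$

where $\beta_\infty(0)=\beta_2(0)=\alpha\in(0,1)$ and the norms are taken over $\mathcal T^2$. Dividing the sample sizes by $A$ corresponds to replacing $\zeta$ by $\zeta/\sqrt A$.

We need two conditions on the null covariance.

### Assumption A

1. $\gamma$ is the covariance function of a Gaussian random element of $C^4[a,b]$.
2. For some $\delta_0>0$, the kernel $\gamma(s,t)-\delta_0(1+st+s^2t^2)$ is non-negative definite.

Assumption A2 says that the curves contain a random intercept, slope and curvature, which may be arbitrarily small.

The power is best described in the coordinates $x=(s+t,st)$. A symmetric function on $\mathcal T^2$ is a function on the curvilinear triangle

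$$D=\{(s+t,st):s,t\in\mathcal T\}.$$

Let $U$ be the set of points of the plane at distance less than $r_0=1$ from $D$. We shall see that each $y\in U$ has a unique nearest point $\pi y$ in $D$. Define

$$B_y(x)=|x-y|^2-|\pi y-y|^2,\qquad G_\zeta(y)=\max_{x\in D}\{|\zeta(x)-\zeta(\pi y)|-B_y(x)\},$$

$$\Gamma(\zeta)=\int_U\{|\zeta(\pi y)|^2+G_\zeta(y)\}\,dy.\tag{2.2}$$

For $y\in D$, the number $G_\zeta(y)$ is the largest change in $\zeta$ obtainable by moving away from $y$, after paying the squared distance moved. Points $y\notin D$ account for maxima on the boundary of $D$, which includes the diagonal $s=t$.

**Theorem 1.** *Under Assumption A, there is a constant $C$, depending only on $\gamma$, $\mathcal T$, $k$ and $\alpha$, such that for every continuous symmetric $\zeta$,*

$$C^{-1}\min\{1,\Gamma(\zeta)\}\le\beta_\infty(\zeta)-\alpha\le C\min\{1,\Gamma(\zeta)\}.\tag{2.3}$$

The functional $\Gamma$ involves neither $\gamma$ nor $\alpha$. Thus all models satisfying Assumption A have the same excess power up to constants. The bounds are informative for small differences, whatever their shape. We do not track the dependence of $C$ on $\gamma$, so they do not quantify the effect of the strength of correlation.

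We next compare the two tests. Fix any orthonormal basis of $L^2(\mathcal T^2;\mathbb R^m)$, and let $P_N$ be the projection on its first $N$ elements.

**Theorem 2.** *Under Assumption A, the following hold for continuous symmetric $\zeta$.*

*(a) There is a constant $C$ such that $\beta_2(\zeta)-\alpha\le C\{\beta_\infty(\zeta)-\alpha\}$ for all $\zeta$.*

*(b) For every $A\ge1$ there are $N<\infty$ and $\delta>0$ such that*

$$\beta_\infty(\zeta/\sqrt A)\ge\beta_2(\zeta)\quad\text{whenever}\quad\|\zeta\|_2\le\delta\ \text{ and }\ \|P_N\zeta\|_2^2\le\tfrac12\|\zeta\|_2^2 .$$

Against a small difference, then, $T_{\max}$ matches $T_n$ with a fraction $1/A$ of the observations, unless more than half of the squared norm of the difference lies in a fixed finite-dimensional space.

It is impossible for $T_{\max}$ to be strictly better at every $\zeta\ne0$. Indeed, let $\lambda_r$ be the eigenvalues of $\varpi$, and give $\zeta$ independent $N\{0,\tau\lambda_r^2/(1-\tau\lambda_r)\}$ coefficients along the eigenfunctions, with $\tau>0$ small. The likelihood ratio is then an increasing function of the $L^2$ statistic, which therefore maximizes the average power.

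Theorem 1 is a case of a result on general Gaussian fields. Recall that the reach of a compact set is the largest $r$ such that each point at distance less than $r$ has a unique nearest point in the set (Federer 1959).

### Assumption B

1. $D\subset\mathbb R^\nu$ is compact and non-empty, with reach at least $2r_0>0$.
2. The field $w$ has $m$ independent components, each distributed as $\sigma_0\sum_{|j|\le2}\xi_jx^j+\tilde w(x)$. Here $\sigma_0>0$, the sum is over multi-indices, and the $\xi_j$ are i.i.d. $N(0,1)$. The remainder $\tilde w$ is an independent centered Gaussian element of $C^2(\mathbb B)$, where $\mathbb B$ is a closed ball containing $D$ in its interior.

Let $U=\{y:\operatorname{dist}(y,D)<r_0\}$ and define $\Gamma$ by (2.2). For fixed $c>0$, put

$$\Delta(\zeta)=P\Big(\max_D|w|\le c\Big)-P\Big(\max_D|w+\zeta|\le c\Big).$$

**Theorem 3.** *Under Assumption B, there is a constant $C$, depending only on $D$, $r_0$, $c$ and the law of $w$, such that for every continuous $\zeta:D\to\mathbb R^m$,*

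$$C^{-1}\min\{1,\Gamma(\zeta)\}\le\Delta(\zeta)\le C\min\{1,\Gamma(\zeta)\}.$$

Compact convex sets and compact smooth manifolds with boundary have positive reach. Theorem 3 therefore also applies to tests for mean curves or images, and to non-Gaussian data, whenever the limiting field satisfies B2.

It covers the Gaussian Fourier model simulated by Guo et al. (2016a) as well. There one takes $x=(e^{2\pi is}+e^{2\pi it},e^{2\pi i(s+t)})\in\mathbb R^4$. Then $D$ is a smooth Möbius band, and $w$ is a Gaussian polynomial in $x$ whose support contains the restrictions to $D$ of all quadratics.

## 3 Applications to Two Classes of Alternatives

Assumption A is in force throughout this section. For comparison, the proof of Theorem 2 shows that $\beta_2(\zeta)-\alpha\le C\|\zeta\|_2^2$ for every $\zeta$.

### 3.1 Smooth Differences

For symmetric $\zeta\in C^2(\mathcal T^2)$, define

$$\begin{aligned}S(\zeta)={}&\iint\Big\{|s-t|\big(|\zeta|^2+|\partial_s\zeta+\partial_t\zeta|^2\big)+\frac{|\partial_s\zeta-\partial_t\zeta|^2}{|s-t|}\Big\}\,ds\,dt\\&+\|\zeta(t,t)\|_{H^1}^2+\|\zeta(a,t)\|_{H^1}^2+\|\zeta(t,b)\|_{H^1}^2,\end{aligned}$$

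where $\|f\|_{H^1}^2=\int(|f|^2+|\nabla f|^2)$.

**Corollary 1.** *As $\epsilon\to0$, the lower and upper limits of $\epsilon^{-2}\{\beta_\infty(\epsilon\zeta)-\alpha\}$ lie between $S(\zeta)/C$ and $CS(\zeta)$, where $C$ does not depend on $\zeta$.*

Locally, $T_{\max}$ thus acts as a first-order Sobolev test. The difference $\zeta(t,t)$ of the variance functions enters as a separate term, although the diagonal has measure zero.

### 3.2 An Added Rough Component

Suppose that one group carries a small additional stationary component with covariance proportional to $\exp(-|s-t|^{2H})$, where $0<H<1$. The case $H=1/2$ is the Ornstein–Uhlenbeck process. Then $\zeta=\epsilon\zeta_H$, where $\zeta_H(s,t)$ is $\exp(-|s-t|^{2H})$ times a fixed unit vector. We write $\asymp$ for equality up to constants.

**Corollary 2.** *For fixed $H$, as $\epsilon\downarrow0$,*

$$\beta_\infty(\epsilon\zeta_H)-\alpha\asymp\begin{cases}\epsilon^{1/(1-H)},&H<1/2,\\ \epsilon^2\log(1/\epsilon),&H=1/2,\\ \epsilon^2,&H>1/2.\end{cases}$$

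When $H\le1/2$, the power of $T_{\max}$ has infinite curvature at the null hypothesis. The ratio of its excess power to that of $T_n$ then tends to infinity.

# Appendix

We prove Theorem 3 first. Implied constants in $\lesssim$ depend only on $D,r_0,c$ and the law of $w$, and further dependence is shown by subscripts. Let $\mathbb S$ be the unit sphere of $\mathbb R^m$, and put $\|\zeta\|_U^2=\int_U|\zeta(\pi y)|^2dy$. Let $w^\circ$ be $w$ with the terms $|j|\le1$ in B2 removed. Then $w-w^\circ$ is a non-degenerate Gaussian affine map independent of $w^\circ$, and $\|w^\circ\|_{C^2}$ has all moments by Fernique's theorem.

By Federer (1959, Theorem 4.8), $\pi$ is continuous on $U$, the set $U$ has a $C^1$ boundary, and $\langle y-\pi y,x-\pi y\rangle\le|x-\pi y|^2/4$ for $x\in D$ and $y\in U$. Hence

$$B_y(x)\ge|x-\pi y|^2/2.\tag{A.1}$$

Note also that $0\le G_\zeta\le2\|\zeta\|_\infty$, and that $G_{K\zeta}$ is non-decreasing in $K\ge0$. We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

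The first lemma uses the envelope of Moreau (1965).

**Lemma 1.** *For every continuous $\zeta$ there is a Lipschitz $\varphi:U\to\mathbb R^m$ with $|\varphi-\zeta\circ\pi|\lesssim G_\zeta$ everywhere and $|\nabla\varphi|^2\lesssim G_{2\zeta}$ almost everywhere. In particular, $\|\varphi\|_{H^1(U)}^2\lesssim\Gamma(2\zeta)$ when $\|\zeta\|_\infty\le1$.*

**Proof.** Set $\varphi_i(y)=\max_x\{\zeta_i(x)-|x-y|^2\}+\operatorname{dist}(y,D)^2$. Then $0\le\varphi_i-\zeta_i\circ\pi\le G_\zeta$. If $x$ is a maximizer, then $\nabla\varphi_i(y)=2(x-\pi y)$ almost everywhere, and $B_y(x)\le\zeta_i(x)-\zeta_i(\pi y)$. Therefore

$$B_y(x)\le2\{\zeta_i(x)-\zeta_i(\pi y)\}-B_y(x)\le G_{2\zeta}(y),$$

and (A.1) gives $|\nabla\varphi_i|^2\le8G_{2\zeta}$. ∎

The next lemma controls the movement of a maximizer, including its jumps. The change of variables is a variant of the parametrization of Minty (1962).

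**Lemma 2.** *Let $u,e$ be continuous real functions on $D$, and put $u_0=u$, $u_1=u+e$. For almost every $\eta\in\mathbb R^\nu$, the function $\langle\eta,x\rangle+u_i(x)$ has a unique maximizer $x_i=x_i(\eta)$ in $D$. Let $V\in C^2(\mathbb R^\nu)$ satisfy $I/2\le\nabla^2V\le2I$, and put $y_i=\eta+\nabla V(x_i)$.*

*(a) For Borel $g\ge0$, we have $\int g(y_i)\,d\eta\le5^\nu\int g$.*

*(b) Let $\omega\in C^1(\mathbb R^\nu)$ satisfy $|\omega|,|\nabla\omega|\le L$, let $\varphi$ be real, Lipschitz and compactly supported, and let $\lambda>0$. Then*

$$\int\Big[|\omega(x_1)\varphi(y_1)-\omega(x_0)\varphi(y_0)|-\lambda\{e(x_1)-e(x_0)\}\Big]_+d\eta\le\frac{3L^2}\lambda\|\varphi\|_{H^1}^2 .$$

**Proof.** The function $\psi_i(\eta)=\max_x\{\langle\eta,x\rangle+u_i(x)\}$ is convex and Lipschitz. Wherever it is differentiable, the maximizer is unique and equals $\nabla\psi_i(\eta)$.

For two such points, monotonicity gives $\langle\eta-\eta',x-x'\rangle\ge0$, so that $\langle y-y',x-x'\rangle\ge|x-x'|^2/2$. Hence $|x-x'|\le2|y-y'|$ and $|\eta-\eta'|\le5|y-y'|$. This proves (a).

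For (b), we may assume that $\varphi$ is smooth, by mollification and Fatou's lemma. Let $\rho_\delta$ be an even mollifier of radius $\delta$, put $\psi_i^\delta=\psi_i*\rho_\delta+\delta|\eta|^2/2$, and let $Q_i$ be the Legendre transform of $\psi_i^\delta$. The $Q_i$ are smooth and strongly convex. For $0\le\tau\le1$, put $Q_\tau=(1-\tau)Q_0+\tau Q_1$ and define

$$\nabla Q_\tau(X_\tau)=\eta,\qquad Y_\tau=\eta+\nabla V(X_\tau),\qquad H_\tau=\nabla^2Q_\tau(X_\tau).$$

Differentiating in $\tau$ gives $H_\tau\dot X_\tau=\nabla(Q_0-Q_1)(X_\tau)$, and so

$$J_\delta:=\int_0^1\dot X_\tau^TH_\tau\dot X_\tau\,d\tau=(Q_0-Q_1)(X_1)-(Q_0-Q_1)(X_0).$$

With $g^2=\varphi^2+|\nabla\varphi|^2$, we have

$$\Big|\frac d{d\tau}\omega(X_\tau)\varphi(Y_\tau)\Big|\le\sqrt5Lg(Y_\tau)|\dot X_\tau|\le\lambda\dot X_\tau^TH_\tau\dot X_\tau+\frac{5L^2}{4\lambda}g(Y_\tau)^2\|H_\tau^{-1}\|.$$

The map $\eta\mapsto Y_\tau$ is injective by the argument for (a). Its Jacobian is $\det(I+\nabla^2V\,H_\tau^{-1})\ge\|H_\tau^{-1}\|/2$. It follows that

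$$\int\Big[|\omega(X_1)\varphi(Y_1)-\omega(X_0)\varphi(Y_0)|-\lambda J_\delta\Big]_+d\eta\le\frac{5L^2}{2\lambda}\|\varphi\|^2_{H^1}.\tag{A.2}$$

Fix $\eta$ at which both $\psi_i$ are differentiable, and let $\delta\to0$. Then $X_i=(x_i*\rho_\delta)(\eta)+\delta\eta\to x_i$, and $Q_i(X_i)=\langle\eta,X_i\rangle-\psi_i^\delta(\eta)\to-u_i(x_i)$. Since $\psi_j*\rho_\delta\ge\psi_j$, for every $\eta'$ we have

$$\psi_j^\delta(\eta')\ge\langle\eta',X_i\rangle+\{(u_j\circ x_i)*\rho_\delta\}(\eta)-\delta|\eta|^2/2 .$$

Thus $\limsup Q_j(X_i)\le-u_j(x_i)$, and so $\limsup J_\delta\le e(x_1)-e(x_0)$. Fatou's lemma applied to (A.2) proves (b). ∎

**Lemma 3.** *There are $K_1\ge2$ and $\epsilon_1>0$ such that $\Delta(\zeta)\lesssim\Gamma(K_1\zeta)$ whenever $\|\zeta\|_\infty\le\epsilon_1$.*

**Proof.** *Step 1: reduction to a scalar shift.* For continuous $g$ on $D\times\mathbb S$, let

$$F[g]=P\{\langle\theta,w(x)\rangle+g(x,\theta)\le c\text{ for all }x,\theta\}.$$

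This is log-concave in $g$. Choose a smooth even partition of unity $\chi_1,\dots,\chi_m$ on $\mathbb S$, with $\chi_j=0$ where $|\theta_j|\le\delta_1=1/(2\sqrt m)$. The function $\langle\theta,\zeta(x)\rangle$ is the average of the $m^2$ functions $\theta_i\chi_j(\theta)\,m^2\zeta_i(x)$. By log-concavity and exchangeability of the components of $w$, it suffices to prove

$$F[0]-F[Af]\lesssim\Gamma(Kf)\tag{A.3}$$

for some constant $K$. Here $f=f(x)$ is real, continuous and uniformly small, and $A=A(\theta)$ is a fixed smooth odd function vanishing where $|\theta_1|\le\delta_1$.

For $|t|\le t_0$ with $t_0\le1$ small, $c-tA$ is the support function of a convex body with smooth, positively curved boundary. This boundary depends smoothly on $t$, and contains the band $\{c\theta:|\theta_1|\le\delta_1\}$. With $\ell(v')=(c^2-|v'|^2)^{1/2}$, the body can therefore be written as

$$\{(v_1,v'):|v'|\le c,\ \pm v_1\le\ell(v')-E_\pm(v',t)\}.$$

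The functions $E_\pm$ are smooth, and vanish when $t=0$ or $\ell(v')\le c\delta_1$. We extend them by zero to $|v'|>c$. When $m=1$, there is no $v'$, $\ell=c$, and $E_\pm=\pm tA(1)$.

*Step 2: integration over the intercept.* Write $w=(w_1,w')$ and $w_1=\xi+\langle\eta,x\rangle+w_1^\circ$, where $\xi\sim N(0,\sigma_0^2)$ has distribution function $\Phi$ and $\eta\sim N(0,\sigma_0^2I)$. Only the event $\max_D|w'|\le c$ contributes to $F$, and we restrict all expectations to it. Put

$$M_\pm(f)=\max_{x\in D}\{\pm\langle\eta,x\rangle\pm w_1^\circ(x)-\ell(w'(x))+E_\pm(w'(x),f(x))\}.$$

Integrating over $\xi$ gives $F[Af]=\mathrm E\,q(f)_+$, where $q=\Phi(-M_+)+\Phi(-M_-)-1$. The symmetry $(w,\theta)\mapsto(-w,-\theta)$ gives $F[Af]=F[-Af]$. Since $q(f)_+\ge q(f)1\{q(0)>0\}$, Taylor's formula yields

$$F[0]-F[Af]\lesssim\sum_{M\in\{M_+,M_-\}}\mathrm E\Big([M(f)+M(-f)-2M(0)]_++\sum_\pm[M(\pm f)-M(0)]^2\Big).$$

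We treat $M=M_+$, the other case being the same. Set

$$u=w_1^\circ-\ell(w'),\qquad e=E_+(w',f),\qquad R=\{x\in D:\ell(w'(x))>c\delta_1\}.$$

Let $x_0,x_1$ be the maximizers in Lemma 2. Then $e(x_0)\le M(f)-M(0)\le e(x_1)$, so $Z=e(x_1)-e(x_0)$ is non-negative and bounded. Moreover, $|e|\lesssim|f|1_R$ and $|E_+(w',f)+E_+(w',-f)|\lesssim f^21_R$. Hence (A.3) follows from

$$\mathrm E\{Z+f(x_0)^21_R(x_0)\}\lesssim\Gamma(Kf),\tag{A.4}$$

applied to $f$ and to $-f$.

*Step 3: proof of (A.4).* Condition on $(w_1^\circ,w')$. Let $\tilde\ell$ be smooth with bounded derivatives, with $\tilde\ell\ge\ell$, and with equality where $\ell\ge c\delta_1$. Let $\chi$ be a smooth cutoff equal to one on $D$ and supported inside $\mathbb B$. Define on $\mathbb R^\nu$

$$\tilde u=\chi\{w_1^\circ-\tilde\ell(w')\},\qquad\omega=\chi\,\partial_tE_+(w',0).$$

Then $\tilde u\le u$ on $D$, with equality on $R$. Also $\omega$ is bounded, it vanishes on $D\setminus R$, and $|e-\omega f|\lesssim f^21_R$ on $D$.

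Fix $j\ge0$, consider $|\eta|\le2^j$, and put $L=C2^j(1+\|w_1^\circ\|_{C^2}+\|w'\|_{C^2})^2$ with $C$ large. We apply Lemma 2 to $\eta/L$, $u/L$, $e/L$ and $V=|x|^2/2+\tilde u/L$. Then

$$y_i=x_i+\{\eta+\nabla\tilde u(x_i)\}/L$$

lies within $r_0/2$ of $D$. If $x_i\in R$, Taylor's formula for $\tilde u$ gives

$$\langle\eta,\pi y_i\rangle+u(\pi y_i)\ge\langle\eta,x_i\rangle+u(x_i)+\tfrac L2B_{y_i}(x_i).$$

For $i=0$ this forces $x_0=\pi y_0$.

For $i=1$, write $p=\pi y_1$, $B=B_{y_1}(x_1)$ and $z=|f(x_1)-f(p)|$. By the maximality of $x_1$ and (A.1), there is a constant $C_1$ with

$$\tfrac L2B\le e(x_1)-e(p)\le C_1z+C_1L|f(p)||x_1-p|\le C_1z+\tfrac L4B+2C_1^2Lf(p)^2 .$$

Thus $B\le4C_1z+8C_1^2f(p)^2$. Take $K=4C_1+2$, and put $H=G_{Kf}+(f\circ\pi)^2$ on $U$ and $H=0$ elsewhere. Since $G_{Kf}(y_1)\ge Kz-B$, we obtain $z\lesssim H(y_1)$.

Let $\varphi$ be the function given by Lemma 1 for $f$, multiplied by a cutoff supported in $U$ and equal to one within $r_0/2$ of $D$. The preceding bounds give

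$$|e(x_i)-\omega(x_i)\varphi(y_i)|\lesssim H(y_i),\qquad f(x_0)^21_R(x_0)\le H(y_0).$$

The first inequality holds trivially when $x_i\notin R$, since its left side then vanishes. Consequently,

$$Z/2\le\big[|\omega(x_1)\varphi(y_1)-\omega(x_0)\varphi(y_0)|-Z/2\big]_++C\{H(y_0)+H(y_1)\}.$$

Lemma 2 with $\lambda=L/2$ now gives

$$\int_{|\eta|\le2^j}\{Z+f(x_0)^21_R(x_0)\}\,d\eta\lesssim L^{\nu+1}\Gamma(Kf).$$

Multiply by the largest value of the density of $\eta$ on the $j$th dyadic shell, sum over $j$, and take expectations. This proves (A.4). ∎

For the lower bound we first work on a finite set $D'\subset D$, with constants independent of $D'$. For $x\in D'$, let

$$W(x)=\{y:|y-x|<r_0,\ |y-x|\le|y-x'|\text{ for all }x'\in D'\}.$$

This set is convex and contains $x$. We denote its volume by $|W(x)|$. Write $w(x)=r\theta$ with $r>0$ and $\theta\in\mathbb S$, and let $\Omega_x(\lambda)$ be the event that

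$$\langle\theta',w(x')\rangle\le r-\lambda(|x'-x|^2+|\theta'-\theta|^2)\quad\text{for all }x'\in D',\ \theta'\in\mathbb S.$$

In particular, $\Omega_x(0)$ says that $x$ is the almost surely unique maximizer $x^*$ of $|w|$ on $D'$. Let $p_x(r,\lambda)$ be the density of $w(x)$ at $r\theta$, multiplied by $P\{\Omega_x(\lambda)\mid w(x)=r\theta\}$. By rotation invariance it does not depend on $\theta$.

**Lemma 4.** *(a) We have $p_x(c,0)\asymp|W(x)|$. For some $\lambda_0>0$, all $|r-c|\le c/4$ and all $|\lambda|\le\lambda_0$,*

$$|p_x(r,\lambda)-p_x(c,0)|\lesssim|W(x)|(|r-c|+|\lambda|).$$

*(b) Let $\kappa>0$ be sufficiently small and put $Y=x+2\kappa^{-1}\nabla w(x)^T\theta$. There is a subevent of $\Omega_x(0)$ on which $(r,\theta,Y)$ has density at least $1/C_\kappa$ on $[c/2,3c/2]\times\mathbb S\times W(x)$, and on which*

$$\langle\theta,w(x')\rangle\ge r-\tfrac\kappa2\{3|x'-x|^2-\langle Y-x,x'-x\rangle\}\quad\text{for all }x'\in D'.$$

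**Proof.** Take $\theta$ to be the first basis vector $\mathbf e_1$, and let $r\in[c/2,3c/2]$. Write $g=\nabla w_1(x)$ and $v=x'-x$. Given $w^\circ$, the pair $(w(x),\nabla w(x))$ is Gaussian, with covariance bounded above and below uniformly in $x$.

If $\Omega_x(\lambda)$ holds with $\lambda\ge-1$, then $\langle g,v\rangle\le(1+\|\nabla^2w_1^\circ\|_\infty/2)|v|^2$ for all $x'\in D'$. If also $|g-\nabla w_1^\circ(x)|\le2^j$, it follows that $x+g/L\in W(x)$ for $L=C2^j(1+\|w^\circ\|_{C^2})$. Such $g$ fill a volume of at most $L^\nu|W(x)|$. Summing over dyadic shells against the Gaussian density gives $p_x(r,\lambda)\lesssim|W(x)|$.

For the reverse bound, impose the conditions

$$\big\|w^\circ+\kappa|\cdot|^2\mathbf e_1\big\|_{C^2}\le\kappa,\qquad|\nabla w'(x)|\le\kappa,\qquad Y\in W(x).$$

The first has positive probability by B2, because a centered Gaussian measure charges every ball around zero. The density bound in (b) follows. Under these conditions, $|w'(x')|\le C\kappa|v|$, $\langle g,v\rangle\le\kappa|v|^2/4$, and

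$$r+\langle g,v\rangle-\tfrac32\kappa|v|^2\le w_1(x')\le r+\langle g,v\rangle-\tfrac12\kappa|v|^2 .$$

The left inequality is the one claimed in (b). For small $\kappa$ it also gives $w_1(x')\ge c/4$, whence

$$\begin{aligned}\langle\theta',w(x')\rangle&\le w_1(x')\big(1-\tfrac12|\theta'-\theta|^2\big)+C\kappa|v||\theta'-\theta|\\&\le r-\tfrac\kappa8\big(|v|^2+|\theta'-\theta|^2\big).\end{aligned}$$

So $\Omega_x(\kappa/8)$ holds, which completes (b).

Fixing one such $\kappa$, we have shown that $\log\{p_x(r,\lambda)/|W(x)|\}$ is uniformly bounded on $[c/2,3c/2]\times[-\kappa/8,\kappa/8]$. This function is concave by Prékopa's theorem, since the conditional mean of $w$ is linear in $r$ and the constraints are linear in $(r,\lambda,w)$. A bounded concave function is Lipschitz on a smaller concentric rectangle, and (a) follows. ∎

**Lemma 5.** *For every $K\ge2$ there are $\epsilon_K,C_K>0$ such that $\Gamma(K\zeta)\le C_K\Delta(\zeta)$ whenever $\|\zeta\|_\infty\le\epsilon_K$.*

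**Proof.** Assume $\|\zeta\|_\infty\le\min(1,c/8)$. Let $M'(f)=\max_{D'}|f|$, let $\Delta'$ be the analogue of $\Delta(\zeta)$ on $D'$, and put $\|\zeta\|_*^2=\sum_x|W(x)||\zeta(x)|^2$. Along increasing sets $D'$ with dense union, $\Delta'\to\Delta(\zeta)$. The nearest points of $D'$ to $y\in U$ converge to $\pi y$, and hence $\|\zeta\|_*\to\|\zeta\|_U$.

*Step 1: the gain from moving the maximizer.* Define

$$\mathcal E=\{|w(x^*)+\zeta(x^*)|\le c<M'(w+\zeta)\},\qquad I_x(v)=1\{|v+\zeta(x)|\le c\}-1\{|v|\le c\}.$$

Then

$$1\{M'(w+\zeta)\le c\}-1\{M'(w)\le c\}=I_{x^*}(w(x^*))-1_{\mathcal E}.\tag{A.5}$$

The function $I_x$ is supported where $\big||v|-c\big|\le|\zeta(x)|$. It has integral zero, and $\int|I_x|\lesssim|\zeta(x)|$. Taking expectations in (A.5) and using Lemma 4(a), we get

$$|\Delta'-P(\mathcal E)|\lesssim\|\zeta\|_*^2.\tag{A.6}$$

For $y\in W(x)$, put

$$g_\theta(y)=\max_{x'\in D'}\Big[\langle\theta,\zeta(x')-\zeta(x)\rangle-\tfrac\kappa2\{3|x'-x|^2-\langle y-x,x'-x\rangle\}\Big]\in[0,c/4].$$

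On the event in Lemma 4(b), $\mathcal E$ occurs whenever

$$c-g_\theta(Y)<r+\langle\theta,\zeta(x)\rangle\le c-|\zeta(x)|^2/c .$$

Integrating over $(r,\theta,Y)$, summing over $x$ and using (A.6), we obtain $\iint g_\theta(y)\,d\theta\,dy\le C_\kappa(\Delta'+\|\zeta\|_*^2)$.

As $D'$ increases, the penalty in $g_\theta(y)$ tends to $\kappa\{B_y(x')+5|x'-\pi y|^2\}/4$, which is at most $3\kappa B_y(x')$ by (A.1). Take $\kappa\le1/(6K)$, and let $x'$ attain $G_{K\zeta}(y)$. On a set of $\theta$ whose measure is bounded below, $\langle\theta,\zeta(x')-\zeta(\pi y)\rangle\ge|\zeta(x')-\zeta(\pi y)|/2$. For these $\theta$ the limit of $g_\theta(y)$ is at least $3\kappa G_{K\zeta}(y)$. Therefore

$$\int_UG_{K\zeta}\le C_K'\{\Delta(\zeta)+\|\zeta\|_U^2\}.\tag{A.7}$$

*Step 2: a quantitative Anderson inequality.* Let $\Psi$ be odd and satisfy $|\Psi(f)-\Psi(f')|\le2M'(f-f')$. We claim that

$$\big|\mathrm E[\Psi(w);\,M'(w+\zeta)\le c]\big|\lesssim\sqrt{\Delta'}.\tag{A.8}$$

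The argument follows Maurey (1991). Represent $w$ on $D'$ as a linear image of a standard normal vector $z$ with density $\phi$. As a function of $z$, $\Psi$ is $L$-Lipschitz with $L\lesssim1$. Set

$$f(z)=1\{M'(w+\zeta)\le c\}e^{\mu\Psi(w)}\phi(z),\qquad f_0(z)=1\{M'(w)\le c\}\phi(z).$$

Convexity of $M'$ and oddness of $\Psi$ give

$$\sqrt{f(z)f(-z')}\le f_0\Big(\frac{z+z'}2\Big)\exp\Big(\frac{|\mu|L|z-z'|}2-\frac{|z-z'|^2}8\Big)\le f_0\Big(\frac{z+z'}2\Big)e^{\mu^2L^2/2}.$$

By the Prékopa–Leindler inequality, $\int f\le e^{\mu^2L^2/2}\int f_0$.

Let $P_1=P\{M'(w+\zeta)\le c\}$, which we may assume to be positive. Jensen's inequality and optimization over $\mu$ give

$$\big(\mathrm E[\Psi(w)\mid M'(w+\zeta)\le c]\big)^2\le2L^2\log(1+\Delta'/P_1).$$

This implies (A.8).

*Step 3: testing against a Lipschitz function.* Let $h:D\to\mathbb R^m$ be Lipschitz, let $0<\lambda\le\lambda_0$, and take

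$$\Psi(w)=M'(w+\lambda^2h)-M'(w-\lambda^2h).$$

Always $|\Psi|/(2\lambda^2)\le\|h\|_\infty$. On $\Omega_x(\lambda)$,

$$0\le M'(w\pm\lambda^2h)-r\mp\lambda^2\langle\theta,h(x)\rangle\le\sup_{z\ge0}(C_h\lambda^2z-\lambda z^2),$$

so that $|\Psi/(2\lambda^2)-\langle\theta,h(x)\rangle|\le C_h\lambda$. By Lemma 4(a), the event $\Omega_x(0)\setminus\Omega_x(\lambda)$ contributes a density of at most $C\lambda|W(x)|$ on the support of $I_x$. Also

$$\int I_x(v)\frac v{|v|}\,dv=-c^{-1}\operatorname{vol}\{|v|\le c\}\,\zeta(x)+O(|\zeta(x)|^2).$$

Multiply (A.5) by $\Psi/(2\lambda^2)$ and take expectations. By symmetry, $\mathrm E[\Psi(w);M'(w)\le c]=0$. Using (A.6), (A.8) and Lemma 4(a), we obtain

$$\sum_xp_x(c,0)\langle\zeta(x),h(x)\rangle\le C_h\big(\lambda\|\zeta\|_*+\|\zeta\|_*^2+\lambda^{-2}\sqrt{\Delta'}\big).$$

Put $\varsigma=\|\zeta\|_U$ and suppose that $\varsigma>0$. Since $p_x(c,0)\asymp|W(x)|$, the left side multiplied by $\varsigma$ is at least $C_2^{-1}\|\zeta\|_*^2-C_2\|\zeta\|_*\|\zeta-\varsigma h\|_*$. The constant $C_2$ does not depend on $h$. Passing to the limit in $D'$ gives

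$$\varsigma\big(C_2^{-1}-C_2\|\zeta/\varsigma-h\|_U\big)\le C_h\big\{\lambda\varsigma+\varsigma^2+\lambda^{-2}\sqrt{\Delta(\zeta)}\big\}.\tag{A.9}$$

*Step 4: removal of the last term in (A.7).* If $\int G_{K\zeta}\ge2C_K'\varsigma^2$, the lemma follows from (A.7). Otherwise $\varsigma>0$, and Lemma 1 gives

$$\|\varphi/\varsigma\|_{H^1(U)}\le C_K,\qquad\|(\varphi-\zeta\circ\pi)/\varsigma\|_{L^2(U)}^2\le C_K\|\zeta\|_\infty .$$

By Rellich's theorem, bounded sets of $H^1(U)$ are precompact in $L^2(U)$. So are their orthogonal projections on the closed subspace of functions of $\pi y$. The functions $h\circ\pi$ with $h$ Lipschitz are dense in that subspace.

Hence there is a finite family of Lipschitz functions, independent of $\zeta$, that contains an $h$ with $\|\zeta/\varsigma-h\|_U\le1/(2C_2^2)$ whenever $\|\zeta\|_\infty$ is small enough. In (A.9), choose first $\lambda$ and then $\epsilon_K$ small for this family. We get $\varsigma^2\le C_K\Delta(\zeta)$, and (A.7) completes the proof. ∎

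**Proof of Theorem 3.** Choose $\epsilon_0$ small enough for Lemma 3 and for Lemma 5 with $K=K_1^2$. If $\|\zeta\|_\infty\le\epsilon_0$, then using the two lemmas alternately gives

$$\Gamma(\zeta)\lesssim\Delta(\zeta)\lesssim\Gamma(K_1\zeta)\lesssim\Delta(\zeta/K_1)\lesssim\Gamma(\zeta).$$

If $|\zeta(x)|\ge\epsilon$ at some $x\in D$, then $|\zeta(\pi y)|+G_\zeta(y)\ge\epsilon-|x-y|^2$ on $U$. Consequently,

$$\inf\{\Gamma(\zeta):\|\zeta\|_\infty\ge\epsilon\}>0\quad\text{for every }\epsilon>0.\tag{A.10}$$

If $\|\zeta\|_\infty>\epsilon_0$, Anderson's theorem gives $\Delta(\zeta)\ge\Delta(\epsilon_0\zeta/\|\zeta\|_\infty)\gtrsim1$. In that case both $\Delta(\zeta)$ and $\min\{1,\Gamma(\zeta)\}$ are of order one. ∎

**Proof of Theorem 1.** We verify Assumption B. We have

$$D=\{x:2a\le x_1\le2b,\ \max(ax_1-a^2,\,bx_1-b^2)\le x_2\le x_1^2/4\},$$

the region between a parabola and two of its tangents. Let $x,x'\in D$. If $x$ is not on the parabola, then $x'-x$ lies in the tangent cone of $D$ at $x$. If $x$ is on the parabola, including the two cusps, then $x'-x$ is within vertical distance $(x_1'-x_1)^2/4$ of that cone. By Federer (1959, Theorem 4.18), a bound $|x'-x|^2/(2r)$ on this distance implies reach at least $r$. So B1 holds with $r_0=1$.

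Chevet's (1978) theorem says that if a Gaussian series $\sum\xi_if_i$ converges in a Banach space, then $\sum\xi_{ij}f_i\otimes f_j$ converges in its injective tensor square. By A1, each $w_i$ is therefore a symmetric Gaussian element of the injective tensor square of $C^4[a,b]$.

By A2, $\varpi$ dominates a non-degenerate covariance on the symmetric polynomials of degree at most two in each of $s$ and $t$. These are exactly the quadratics in $x$. Thus $w_i$ has the decomposition in B2 on $D$, with a remainder of the same smoothness.

It remains to extend this remainder. Apply a bounded linear $C^4$ extension operator in each variable. In the variables $\sigma=(s+t)/2$ and $u=(t-s)/2$, the result $f$ is even in $u$, and

$$\frac1{2u}\partial_uf(\sigma,u)=\frac12\int_0^1\partial_u^2f(\sigma,\lambda u)\,d\lambda .$$

As in Whitney (1943), two applications of this identity show that $f$ is a $C^2$ function of $(\sigma,p)$ on $p=u^2\ge0$. Extend it to $p<0$ by $6f(\sigma,-p)-8f(\sigma,-2p)+3f(\sigma,-3p)$. Since $(\sigma,p)=(x_1/2,x_1^2/4-x_2)$ and all these operations are linear and bounded, B2 holds. Theorem 3 with $c=c_\infty$ gives (2.3). ∎

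**Proof of Theorem 2.** Expand $w$ and $\zeta$ in a complete eigenbasis of the covariance of $w$, with eigenvalues $\lambda_r\ge0$ and coefficients $z_r$ for $\zeta$. The characteristic function of $\|w+\zeta\|_2^2$ is

$$\prod_r(1-2iu\lambda_r)^{-1/2}\exp\Big(\sum_r\frac{iuz_r^2}{1-2iu\lambda_r}\Big).$$

The exponent has non-positive real part and modulus at most $|u|\|\zeta\|_2^2$. At least six of the $\lambda_r$ are positive, so the inversion formula gives

$$\beta_2(\zeta)-\alpha\lesssim\|\zeta\|_2^2\int_0^\infty\prod_r(1+4u^2\lambda_r^2)^{-1/4}du\lesssim\|\zeta\|_2^2.\tag{A.11}$$

Sharper bounds of this type are in Götze et al. (2019).

Suppose now that $\Gamma=\Gamma(\zeta)$ is small. Then $\|\zeta\|_\infty$ is small by (A.10), and $\Gamma(4\zeta)\lesssim\Gamma$ by Lemma 5 and Theorem 3. Since $dx=|s-t|\,ds\,dt$ and $|s-t|^{-1/2}$ is integrable, Hölder's inequality gives $\|f\|_2\lesssim\|f\|_{L^6(D)}$.

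Let $\varphi$ be given by Lemma 1. The embedding $H^1(U)\to L^6(U)$ is compact, so

$$\|(I-P_N)\varphi\|_2^2\le\eta_N\Gamma,$$

where the constants $\eta_N$ do not depend on $\zeta$ and tend to zero.

Let $g=\max_DG_\zeta$, and choose $x,y\in D$ with $|\zeta(x)-\zeta(y)|=g+|x-y|^2$. For any $y'\in U$, the value $\zeta(\pi y')$ differs from one of $\zeta(x),\zeta(y)$ by at least half of this amount. Thus $G_{4\zeta}(y')\ge2g-2|y-y'|^2$, and integration gives $g^2\lesssim\Gamma$. Therefore

$$\|\zeta-\varphi\|_2^2\lesssim\|G_\zeta\|_{L^6(D)}^2\le(g^5\Gamma)^{1/3}\lesssim\Gamma^{7/6}.$$

Combining these bounds,

$$\|(I-P_N)\zeta\|_2^2\lesssim(\eta_N+\Gamma^{1/6})\Gamma.\tag{A.12}$$

Taking $N=0$ and using (A.11) and (2.3) proves (a) for small $\Gamma$. When $\Gamma$ is bounded below, (a) follows from (2.3) alone.

For (b), put $\zeta'=\zeta/\sqrt A$ and let $\Gamma_0>0$ be small. If $\Gamma(\zeta')\le\Gamma_0$, then (A.11), (A.12) and (2.3) give

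$$\beta_2(\zeta)-\alpha\le CA(\eta_N+\Gamma_0^{1/6})\{\beta_\infty(\zeta')-\alpha\}.$$

Choose $N$ and $\Gamma_0$ so that the coefficient is at most one. If $\Gamma(\zeta')>\Gamma_0$, then $\beta_\infty(\zeta')-\alpha\gtrsim\Gamma_0$, while $\beta_2(\zeta)-\alpha\lesssim\delta^2$. A small $\delta$ completes the proof. ∎

**Proof of Corollary 1.** The three edges of $D$ are the zero sets of

$$g_0=(s-t)^2=x_1^2-4x_2,\qquad g_1=(s-a)(t-a),\qquad g_2=(b-s)(b-t).$$

The last two functions are affine in $x$. Suppose that $y\in U\setminus D$ projects to the relative interior of the $j$th edge. With $N=|y-\pi y|$ and $v=x-\pi y$,

$$B_y(x)=|v|^2+\frac{2N\{g_j(x)-1_{\{j=0\}}v_1^2\}}{|\nabla g_j(\pi y)|}\ge\frac{|v|^2}2+\frac{Ng_j(x)}C.\tag{A.13}$$

In the coordinates given by the arc length of $\pi y$ and by $N\in(0,1)$, Lebesgue measure has density between $1/2$ and $1$.

As in the proof of Theorem 1, $\zeta$ extends to a $C^1$ function of $x$. By (A.1), $\epsilon^{-2}G_{\epsilon\zeta}$ is uniformly bounded, and the maximizers defining it satisfy $|v|=O(\epsilon)$ and $B_y(x)=O(\epsilon^2)$. Almost every $y\in U$ falls under one of three cases.

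- If $y$ is interior to $D$, then $\epsilon^{-2}G_{\epsilon\zeta}(y)\to\|\nabla_x\zeta(y)\|^2/4$, with the operator norm.
- If $y$ is as in (A.13), the displacement normal to the edge is $O(\epsilon^2)$. The limit points therefore lie between $1/4$ and $1/2$ times the squared tangential derivative of $\zeta$ at $\pi y$.
- If $y$ is interior to the preimage of a vertex, then $B_y(x)\ge|v|/C_y$, and the limit is zero.

Hence the lower and upper limits of $\epsilon^{-2}\Gamma(\epsilon\zeta)$ are equivalent to the sum of the squared $H^1$ norms of $\zeta$ on $D$ and on its edges. The values at the vertices are dominated by the edge terms. Finally,

$$dx=|s-t|\,ds\,dt,\qquad\partial_{x_2}\zeta=\frac{\partial_s\zeta-\partial_t\zeta}{t-s},\qquad\partial_s\zeta+\partial_t\zeta=2\partial_{x_1}\zeta+x_1\partial_{x_2}\zeta,$$

so this sum is equivalent to $S(\zeta)$. The result follows from (2.3). ∎

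**Proof of Corollary 2.** Let $r_H(\epsilon)$ be the claimed order, and write $G=G_{\epsilon\zeta_H}$. We have $\|\epsilon\zeta_H\|_U^2\asymp\epsilon^2$ and $|\zeta_H(x)-\zeta_H(x')|\asymp|g_0(x)^H-g_0(x')^H|$.

For the upper bound, note that

$$\sup_{q\ge0}\{C\epsilon q^H-(Nq+q^2)/C\}\lesssim\psi(N):=\min\{(\epsilon N^{-H})^{1/(1-H)},\ \epsilon^{2/(2-H)}\},$$

and that $\int_0^1\psi\lesssim r_H(\epsilon)$. We bound $G(y)$ according to the position of $\pi y$.

- On the parabolic edge, (A.13) gives $G(y)\lesssim\psi(N)$.
- On the edge $g_1=0$, the identity $g_0=(x_1-2a)^2-4g_1$ gives $|g_0(x)^H-g_0(\pi y)^H|\lesssim g_1(x)^H+|v|^{\min(2H,1)}$. So $G(y)\lesssim\psi(N)+r_H(\epsilon)$. The edge $g_2=0$ is the same.
- At a vertex, $|g_0(x)^H-g_0(\pi y)^H|\lesssim|v|^{\min(2H,1)}$, so (A.1) gives $G(y)\lesssim r_H(\epsilon)$.
- For $y\in D$ with $g_0(y)=p$, use $|q^H-p^H|\le\min(|q-p|^H,p^{H-1}|q-p|)$. This gives $G(y)\lesssim\min\{\epsilon^{2/(2-H)},\epsilon^2p^{2H-2}\}$, whose integral over $p$ is $O\{r_H(\epsilon)\}$.

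For the lower bound, let $\pi y$ range over a fixed closed arc inside the parabolic edge, and take $x=\pi y-(0,q)$ with $q>0$ small. Then $G(y)\ge\epsilon q^H/C-q^2-2Nq$.

If $H<1/2$, choosing $q$ to be a small multiple of $\epsilon^{1/(1-H)}$ gives $G(y)\gtrsim\epsilon^{1/(1-H)}$. If $H=1/2$ and $N\ge\epsilon^{2/3}$, a small multiple of $\epsilon^2/N^2$ gives $G(y)\gtrsim\epsilon^2/N$, whose integral has order $\epsilon^2\log(1/\epsilon)$. If $H>1/2$, the term $\|\epsilon\zeta_H\|_U^2$ suffices. Thus $\Gamma(\epsilon\zeta_H)\asymp r_H(\epsilon)$, and (2.3) completes the proof. ∎
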